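# The Approximability of Directed Routing with Nonuniform Speeds and of Distance Constrained Routing

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies how to cover an asymmetric metric on $n$ vertices with $m$ vehicles of different speeds, so as to minimize the makespan. When the vehicles return to their common origin, we give a constant-factor approximation. When they travel from a common origin to a different destination, we obtain a constant factor using $O(\log m)$ copies of each vehicle. Our main result is that the logarithm is necessary. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(N^{O(\log\log N)})$, no polynomial time algorithm using $o(\log n)$ copies approximates the makespan even within a factor $2^n$. Under the same assumption, we prove that the classical *distance constrained vehicle routing problem* is hard to approximate within $\Omega(\log n)$, even on symmetric metrics. Hence the greedy algorithm based on orienteering is optimal for it up to a constant factor. Both lower bounds use exponentially large distances, written in binary.

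**Keywords** Vehicle routing · Directed graphs · Approximation algorithms · Hardness of approximation

## 1 Introduction

Many vehicle routing problems ask for a few short routes that together visit every vertex. A general method for them is to solve orienteering repeatedly: find a short route through many unvisited vertices, and continue until none remain. This loses the approximation factor of orienteering, and a further $O(\log n)$ from the set cover analysis.

The first loss is now understood up to constants. Blum *et al.* [4] gave a constant factor for symmetric orienteering. Nagarajan and Ravi [22] obtained a poly-logarithmic factor in asymmetric metrics by rounding an Eulerian linear program, and Zhao and Xiao [27] recently obtained a constant. Constant factors are also known for the asymmetric traveling salesman problem (ATSP) [25] and for asymmetric regret-bounded routing [6]. These results suggest that asymmetry may cost only a constant in basic routing problems, and that the second loss may be avoidable too.

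We test both suggestions on two problems. The first is routing with nonuniform speeds. On symmetric metrics it has a constant-factor approximation due to Gørtz *et al.* [11], improved to 6 by Li [18]. We are not aware of earlier results for asymmetric metrics.

The second is the distance constrained vehicle routing problem (DVRP) [17], in which every tour has length at most $D$. On symmetric metrics, Nagarajan and Ravi [23] gave an $O(\log\min\{n,D\})$-approximation, and Friggstad and Swamy [10] gave an $O(\log D/\log\log D)$-approximation. The existence of a constant-factor approximation is described in [10] as a long-standing open problem. We know of no published super-constant lower bound.

### 1.1 Problem Definition

An asymmetric metric $(V,d)$ has $n=|V|$ vertices and satisfies the directed triangle inequality. Distances between distinct vertices are positive integers, written in binary.

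In the *nonuniform speed problem* we are also given an origin $s$, a destination $t$, and $m$ vehicles with positive integer speeds $\lambda_1\ge\dots\ge\lambda_m$. Each vehicle $i$ is either unused or given an $s$-$t$ walk $P_i$, and the walks must cover $V$. The goal is to minimize the makespan $\max_i d(P_i)/\lambda_i$. We speak of *round trips* if $s=t$ and of *one-way trips* otherwise, and assume $V\ne\{s,t\}$.

An $(\alpha,\beta)$ *bi-criteria approximation* is a polynomial time algorithm that uses at most $\beta$ copies of each vehicle and has makespan at most $\alpha\cdot OPT$. Here $OPT$ is the optimum for the original fleet. Only the $n$ fastest vehicles affect $OPT$, so an algorithm may assume $m\le n$.

In *DVRP* we are given a depot $s$ and a bound $D$. The goal is to cover $V$ with the fewest tours through $s$, each of length at most $D$.

We write $[K]=\{1,\dots,K\}$. The *density* of a subset is the fraction of the ground set that it contains. Our logarithmic lower bounds use the hypothesis

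$$\mathrm{NP}\not\subseteq \mathrm{BPTIME}\big(N^{O(\log\log N)}\big).\tag{H}$$

This is the randomized form of the hypothesis used by Feige [8] for set cover.

### 1.2 Results and Paper Outline

Section 2 gives an $O(1)$-approximation for round trips (Theorem 2) and a $(6,O(\log m))$ bi-criteria approximation for one-way trips (Theorem 3).

Our main results are two lower bounds. Under (H) there is a constant $c>0$ such that:

- one-way trips have no $(2^n,\,c\log(n+m))$ bi-criteria approximation (Theorem 9);
- DVRP has no $(c\log n)$-approximation, even on symmetric metrics (Theorem 10).

Both are tight up to the value of $c$, and both use exponentially large distances. If the logarithms are replaced by arbitrary constants, then $\mathrm P\ne\mathrm{NP}$ suffices.

The proof has three steps. Section 3 shows that vertex cover is logarithmically hard on hypergraphs whose edges can be traversed with a constant number of bits of choice per unit of height. Section 4 converts such a hypergraph into a problem of covering nested partial orders by chains. Section 5 realizes these chains as routes.

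**Other Related Results** Theorem 3 uses the linear program and splitting-off argument of [22]. It also uses a grouping by doubling, like the one used for non-uniform $k$-center [5].

Section 3 builds on several known ideas. Its first test combines the random bipartitions of Lund and Yannakakis [19] with the four-query tests of [13–15]. Its second test is a quantitative version of the small-intersection argument of Dinur *et al.* [7], proved by a coupling in the style of Marton [20]. Reducing degrees by sampling follows Trevisan [26], and using expander walks in products follows Alon *et al.* [2].

The nested epochs of Sect. 4 resemble lower bound constructions for weighted $k$-server [12]. Section 5.2 uses the excess, or regret, of a path [4, 10].

## 2 Algorithms for Nonuniform Speeds

We use the following known result.

**Theorem 1** ([22, 25]) *There is a constant $\rho$ with the following property. Let $x$ be a nonnegative rational circulation in an asymmetric metric $c$, and let $U$ be a vertex set such that $x(\delta^+(S))\ge1$ whenever $S$ separates $U$. Then a tour on $U$ of length at most $\rho\,(c\cdot x)$ can be found in polynomial time.*

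Indeed, Eulerian splitting-off [9, 16] removes the vertices outside $U$. By [22, Theorem 3], the Held–Karp bound on $U$ is then at most $c\cdot x$, and [25] rounds this bound.

Both algorithms try powers of two for a value $T$ with $OPT\le T\le 2\,OPT$, and keep the best solution found. Let $D_i=\lambda_iT$.

### 2.1 Round Trips

**Theorem 2** *The nonuniform speed problem with round trips has an $(8\rho+8)$-approximation.*

*Proof* Let $B_i=D_1+\dots+D_i$. For $v\ne s$, let $i(v)$ be the largest $i$ with $d(s,v)+d(v,s)\le D_i$. Define classes $U_k=\{v:2^{k-1}<B_{i(v)}\le2^k\}$. An optimal solution serves $U_k$ using vehicles with $B_i\le 2^k$, and their tours have total length at most $2^k$. So we can find a tour on $U_k\cup\{s\}$ of length at most $\rho2^k$.

For each nonempty class, parametrize this tour linearly by the interval $(2^{k-2},2^{k-1}]$, starting at $s$. Give vehicle $i$ the vertices whose parameter lies in $(B_{i-1},B_i]$. These form stretches of total length at most $4\rho D_i$.

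If vehicle $i$ receives $v\in U_k$, then $B_{i-1}<2^{k-1}<B_{i(v)}$, so $i\le i(v)$. Joining both ends of a stretch to $s$ therefore costs at most $2D_i$.

Each vehicle receives at most two stretches. For $i\ge2$ this holds because $B_i\le 2B_{i-1}$. For $i=1$, any class involved satisfies $B_1\le2^k<4B_1$. The makespan is thus at most $(4\rho+4)T$. □

### 2.2 One-Way Trips

**Theorem 3** *The nonuniform speed problem has a $(6,O(\log m))$ bi-criteria approximation.*

*Proof* Let group $k$ consist of the vehicles $i$ with $2^k\le i<2^{k+1}$. There are $G=\lfloor\log_2m\rfloor+1$ groups. Put $E_k=D_{2^k}$ and
$$V_k=\{v\ne s,t:\ d(s,v)+d(v,t)\le E_k\}.$$
On $V_k$ define the metric $c_k=\min\{d/E_k,1\}$, and add a vertex $o$ at distance 1 to and from all others. Take nonnegative arc variables $x^k$ on this metric and variables $y^k_v$ for $v\in V_k$, subject to

$$\begin{aligned}
x^k(\delta^+(v))&=x^k(\delta^-(v))&&\forall k,\ v\in V_k\cup\{o\}\\
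x^k(\delta^+(S))&\ge y^k_v&&\forall k,\ v\in S\subseteq V_k\\
c_k\cdot x^k&\le3\cdot2^k&&\forall k\\
\textstyle\sum_{k:\,v\in V_k} y^k_v&\ge1&&\forall v\ne s,t.
\end{aligned}$$

This system is feasible, because the vertices other than $s,t$ on an optimal walk of group $k$ lie on a tour through $o$ of length at most 3. We solve it by the Ellipsoid algorithm.

The sets $U_k=\{v:y^k_v\ge1/G\}$ cover $V\setminus\{s,t\}$. Theorem 1 applied to $Gx^k$ gives a tour on $U_k\cup\{o\}$ of length at most $3\rho G2^k$. Delete $o$ and cut the rest greedily into maximal segments of $c_k$-length less than 1. A segment together with the next arc has length at least 1, so there are at most $3\rho G2^k$ segments. Each extends to an $s$-$t$ walk of $d$-length at most $3E_k$.

Give the walks for $k=0$ to vehicle 1. For $k\ge1$, spread the walks evenly over the $2^{k-1}$ vehicles of group $k-1$, all of which have $D_i\ge E_k$. Every vehicle receives $O(G)$ walks, and each walk takes time at most $3T$. □

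## 3 Graded Vertex Cover

A *cover* of a hypergraph $\mathcal H$ is a vertex set meeting every edge, and $\tau(\mathcal H)$ is the minimum size of a cover.

Suppose each vertex $x$ has a height $h(x)\in[H]$, and the vertices of each edge have distinct heights. Two vertices are *linked* if they are consecutive, in order of height, in some edge. We call $\mathcal H$ *graded of height $H$* if, for every $z\ge1$, each vertex is linked to at most $2^z$ vertices whose height differs from its own by $z$.

Edges then have size at most $H$, so $\tau$ is easy to approximate within a factor $H$. We show that this is optimal up to a constant, on instances of size $2^{O(H)}$.

**Theorem 4** *There is a constant $c_0>0$ and a randomized algorithm with the following properties. Given a 3SAT formula of size $N$, it outputs a positive integer $k$ and a graded hypergraph $\mathcal H$ of height $H=\Theta(\log N\log\log N)$, in time $2^{O(H)}$.*

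1. *If the formula is satisfiable, then $\tau(\mathcal H)\le k$.*
2. *Otherwise, $\tau(\mathcal H)\ge c_0Hk$ with probability at least $3/5$.*

*Moreover, for every constant $C$ there is a constant $H$ such that distinguishing $\tau\le k$ from $\tau>Ck$ is NP-hard on graded hypergraphs of height $H$.*

We need three standard tools. A *label cover* instance consists of a biregular bipartite graph $(U,W)$, label sets $\Sigma,\Sigma'$, and a map $\pi_{uw}:\Sigma\to\Sigma'$ for each edge. Its value is the maximum, over labelings $\sigma$, of the fraction of edges with $\pi_{uw}(\sigma_u)=\sigma_w$.

**Theorem 5** ([3, 24]; Håstad [14, Lemma 6.9]) *There is $\gamma>0$ such that, for every $r\ge1$, a 3SAT formula of size $N$ can be mapped in time $N^{O(r)}$ to a label cover instance with $|\Sigma|,|\Sigma'|\le8^r$ and degrees $2^{O(r)}$. The value is 1 if the formula is satisfiable, and at most $2^{-\gamma r}$ otherwise. For every $u\in U$ and nonempty $S\subseteq\Sigma$, a random neighbor $w$ satisfies $\mathbb E[1/|\pi_{uw}(S)|]\le|S|^{-\gamma}$.*

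**Theorem 6** (Mossel *et al.* [21]) *There is an absolute constant $C_1$ with the following property. Let $A,B$ have measure at least $\omega$ in a finite product probability space. Draw $a$ from the space, and obtain $b$ by resampling each coordinate independently with probability $1/2$. Then $\Pr[a\in A,\ b\in B]\ge\omega^{C_1}$.*

**Theorem 7** (Explicit expanders; see [1]) *For $0<\zeta\le1/2$ there is $\Delta=\zeta^{-O(1)}$ with the following property. For every $K$, one can construct in time $\mathrm{poly}(K/\zeta)$ permutations $\varphi_1,\dots,\varphi_\Delta$ of $[K]$ such that, for all $A,B\subseteq[K]$,*
$$\Big|\frac1\Delta\sum_i|\varphi_i(A)\cap B|-\frac{|A||B|}K\Big|\le\zeta\sqrt{|A||B|}.$$

This form follows by taking a power of a constant-degree expander, writing its adjacency matrix as a sum of permutation matrices, and applying the expander mixing lemma.

### 3.1 Two Test Systems

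Fix $\varepsilon=2^{-7}$, and let $q$ be a positive multiple of 4. Given a label cover instance, define the vertex set
$$X=\{(i,u,g,y):\ i\in[4],\ u\in U,\ g:\Sigma\to[q],\ y\in[q]\}.$$
The $q$ vertices sharing $(i,u,g)$ form a *block*. A *test* is a set
$$\{(i,u_i,g_i,y):\ i\in[4],\ y\in I_i\},$$
where $I_1,\dots,I_4\subseteq[q]$ are nonempty. A set *misses* a test if they are disjoint.

**Lemma 1** *Consider either of the following parameter choices:*

- *Type I: $r=O(q)$ and $\kappa=O(1)$.*
- *Type II: $r=O(\log q)$ and $\kappa=O(\log q)$.*

*In randomized time $\mathrm{poly}(N^r,|X|,2^{\kappa q})$ one can construct a multiset of tests such that:*

*(a) Every block meets at most $2^{\kappa q}$ tests.*

*(b) If the formula is satisfiable, some set of density $1/q$ meets all tests.*

*(c) Otherwise, with probability at least $4/5$, the multiset is nonempty and every set of density less than $\varepsilon$ misses at least a $2^{-\kappa q}$ fraction of it.*

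The two types have complementary strengths. Type I has small degrees but very many vertices. Type II has far fewer vertices, but loses a factor $\log q$ in $\kappa$.

*Proof* We first define a distribution on tests. Choose $w\in W$ uniformly, and two independent uniform neighbors $u,u'$. Write $\pi=\pi_{uw}$ and $\pi'=\pi_{u'w}$, and put $u_1=u_2=u$ and $u_3=u_4=u'$. Next choose sets $a_1,\dots,a_4\subseteq\Sigma$ as follows.

*Type I.* Let $\theta=1/2$, and choose $Z\subseteq\Sigma'$ uniformly. Choose $a_1$ uniformly. Let $a_2$ be the complement of $a_1$ on $\pi^{-1}(Z)$, and uniform and independent elsewhere. Choose $a_3,a_4$ in the same way using $\pi'^{-1}(\Sigma'\setminus Z)$, independently of $a_1,a_2$ given $Z$.

*Type II.* Let $\theta=3/4$ and $\eta=1/(8|\Sigma|)$. Independently for each label, draw its pair of membership bits in $(a_1,a_2)$ from
$$\Gamma(0,0)=\eta,\qquad\Gamma(0,1)=\Gamma(1,0)=\tfrac14-\eta,\qquad\Gamma(1,1)=\tfrac12+\eta.$$
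Let $(a_3,a_4)$ be an independent copy. Put $Y=\Sigma\setminus(a_1\cup a_2)$ and $Y'=\Sigma\setminus(a_3\cup a_4)$. The draw is *valid* if $\pi(Y)\cap\pi'(Y')=\emptyset$. All draws of Type I are considered valid.

In both types, each $a_i$ has the law $\mu$ that includes labels independently with probability $\theta$. Finally, independently for each $i$, choose $I_i\subseteq[q]$ uniformly of size $\theta q$, and then $g_i$ uniformly subject to $g_i^{-1}(I_i)=a_i$. For each $i$, the variables $u_i,g_i,I_i$ are then independent and uniform.

Suppose a labeling $\sigma$ satisfies all edges. Then $\pi(\sigma_u)=\pi'(\sigma_{u'})$, so every valid draw has $\sigma_{u_i}\in a_i$ for some $i$. Hence the set of all vertices $(i,u,g,g(\sigma_u))$ meets every valid test, and it has density $1/q$.

Now suppose the formula is unsatisfiable, and fix $C\subseteq X$ of density less than $\varepsilon$. Let $\Lambda(u,g)$ be the set of $y$ such that $(i,u,g,y)\in C$ for some $i$. Its average size is less than $q/32$. Call $u$ *good* if $|\Lambda(u,g)|\le q/4$ for at least half of all $g$. At most a quarter of $U$ is not good, so $u$ and $u'$ are both good with probability at least $1/2$.

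Put $\omega=2^{-q-2}$. For uniform $g$ and a uniform set $I$ of size $\theta q$, define
$$A_u=\big\{a\subseteq\Sigma:\ \Pr[\,I\cap\Lambda(u,g)=\emptyset\mid g^{-1}(I)=a\,]\ge\omega\big\}.$$
For good $u$ the unconditional probability is at least $2\omega$, so $\mu(A_u)\ge\omega$. Let $p$ be the probability that the draw is valid and $a_i\in A_{u_i}$ for all $i$. Then
$$\Pr[\text{the draw is valid and }C\text{ misses the test}]\ge\omega^4p.\tag{1}$$

**Claim 1** *For each $u$, let $\nu_u$ be a nonnegative weighting of the subsets of $\Sigma$ of size at most $\ell$, with total weight at most 1. Then*
$$\mathbb E_{w,u,u'}\sum_{\pi(S)\cap\pi'(S')\ne\emptyset}\nu_u(S)\nu_{u'}(S')\le\ell^22^{-\gamma r}.$$

*Proof* Label $u$ by drawing $S$ from $\nu_u$ and taking a uniform element of it. Use an arbitrary label if no nonempty set is drawn. Label $w$ by choosing a random neighbor, drawing a fresh label for that neighbor, and projecting it. The expected fraction of satisfied edges is at least $\ell^{-2}$ times the left side. □

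**Claim 2** *For Type I, a suitable $r=O(q)$ gives $p\ge2^{-O(q)}$.*

*Proof* Let $\hat A_u(S)$ be the Fourier coefficients of the indicator of $A_u$. Their squares sum to at most 1. Fix $w,u,u'$. Expanding both indicators gives
$$\Pr[a_1,a_2\in A_u\mid Z]=\sum_{S:\ \pi(S)\subseteq Z}(-1)^{|S|}\hat A_u(S)^2.$$
The same formula holds for $u'$, with $\pi'$ and $\Sigma'\setminus Z$. Multiplying and averaging over $Z$, the probability of all four memberships is
$$\sum_{\pi(S)\cap\pi'(S')=\emptyset}(-1)^{|S|+|S'|}\hat A_u(S)^2\hat A_{u'}(S')^2\,2^{-|\pi(S)|-|\pi'(S')|}.\tag{2}$$

If (2) were summed over all pairs $S,S'$, it would equal $\Pr[a_1,a_2\in A_u]\cdot\Pr[a_3,a_4\in A_{u'}]$. On each fiber of $\pi$, independently, $a_1$ and $\Sigma\setminus a_2$ are made equal with probability $1/2$ and are otherwise independent. So Theorem 6 applies, with the fibers as coordinates. When $u,u'$ are good, each factor is at least $\omega^{C_1}$. The full sum therefore has expectation at least $\omega^{2C_1}/2$.

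It remains to bound the omitted terms in absolute value. By Claim 1, those with $|S|,|S'|\le\ell$ contribute at most $\ell^22^{-\gamma r}$ in expectation. Those with $|S|>\ell$ contribute at most $\ell^{-\gamma}$, by Theorem 5 and the inequality $2^{-x}\le1/x$. The same holds for $|S'|>\ell$. Thus
$$p\ge\omega^{2C_1}/2-\ell^22^{-\gamma r}-2\ell^{-\gamma}.$$
Choosing first $\ell=2^{O(q)}$ and then $r=O(q)$ gives $p\ge\omega^{2C_1}/4$. □

**Claim 3** *For Type II, a suitable $r=O(\log q)$ gives $p\ge2^{-O(q\log q)}$.*

*Proof* Write $\mathrm{KL}$ for relative entropy, and $\mu_1$ for the law of one coordinate of $\mu$. Let $P,Q$ be laws on $\{0,1\}$ with $P(0)=\frac14+x$ and $Q(0)=\frac14+y$. We first find a coupling $R$ of $P$ and $Q$ with
$$\mathrm{KL}(R\|\Gamma)\le32\ln(1/\eta)\,\big(\mathrm{KL}(P\|\mu_1)+\mathrm{KL}(Q\|\mu_1)\big).\tag{3}$$

If $|x|,|y|\le1/8$, add $x$, $y$ and $-x-y$ to $\Gamma(0,1)$, $\Gamma(1,0)$ and $\Gamma(1,1)$ respectively. The relative entropy is at most the $\chi^2$-divergence, which is at most $12(x^2+y^2)$. Otherwise take $R=P\times Q$. Its relative entropy is at most $\ln(1/\eta)\le64(x^2+y^2)\ln(1/\eta)$. In both cases Pinsker's inequality gives (3).

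Let $u$ be good. Generate two sets one coordinate at a time. At each step, let $P$ and $Q$ be the conditional laws of their next bits under $\mu(\cdot\mid A_u)$, each given its own past, and use the coupling $R$. Each set then has law $\mu(\cdot\mid A_u)$.

By (3) and the chain rule, the pair has relative entropy at most $64\ln(1/\eta)\ln(1/\omega)$ with respect to the product law $\Gamma^\Sigma$. Any law supported on an event $E$ has relative entropy at least $\ln(1/\Gamma^\Sigma(E))$. Therefore
$$\Pr[a_1,a_2\in A_u]\ge\xi:=\omega^{64\ln(1/\eta)}=2^{-O(qr)}.$$

Also $\Pr[|Y|\ge\ell]\le(|\Sigma|\eta)^\ell=8^{-\ell}$, which is at most $\xi/2$ for some $\ell=O(qr)$. So the event that $a_1,a_2\in A_u$ and $|Y|\le\ell$ has probability at least $\xi/2$. Let $\nu_u$ be the law of $Y$ conditioned on this event; it does not depend on $w$. Set $\nu_u=0$ if $u$ is not good.

Choose $r=O(\log q)$ so that $\ell^22^{-\gamma r}\le1/4$. Claim 1 gives $p\ge(\xi/2)^2(\frac12-\frac14)$. □

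By (1) and the two claims, a draw is valid and missed by $C$ with probability at least some $\delta$ that does not depend on $C$. Here $\delta=2^{-O(q)}$ for Type I and $\delta=2^{-O(q\log q)}$ for Type II.

We now sparsify. Make $M=\lceil16|X|/\delta\rceil$ independent draws, and discard the invalid ones. Let $b=|X|/(4q)$ be the number of blocks with a given $i$. Also discard each draw that shares a block with more than $160M/(\delta b)$ other draws. Then (b) holds, and each block meets $O(q/\delta^2)$ tests.

A draw shares a block with at most $4M/b$ others in expectation. By two applications of Markov's inequality, the second rule discards at most $\delta M/4$ draws with probability at least $9/10$.

Suppose the formula is unsatisfiable. By a Chernoff bound, a fixed $C$ of density less than $\varepsilon$ misses fewer than $\delta M/2$ valid draws with probability at most $e^{-2|X|}$. Summed over all $C$, this is less than $1/10$. So with probability at least $4/5$, every such $C$ misses at least $\delta M/4$ of the remaining tests. This gives (a) and (c) for a suitable $\kappa\ge1$. □

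### 3.2 The Product Construction

*Proof of Theorem 4* Let $f\ge2$ be a constant, fixed below. Hidden constants may depend on $f$.

We take $f$ systems from Lemma 1, with vertex sets $X_p$ and parameters $q_p,\kappa_p$. The first $f-1$ are copies of one Type II system with $q_p=q$. The last is of Type I, with $q_f=4\lceil\log_2q\rceil$. If a system has no tests, output an edgeless hypergraph. Put $Q_p=q_pq_{p+1}\cdots q_f$ and $Q_{f+1}=1$. The last factor is chosen so that
$$\kappa_p=O(Q_{p+1})\quad\text{for every }p\in[f].\tag{4}$$

Let $\delta_p=2^{-\kappa_pq_p}$. Apply Theorem 7 to the tests of system $p$ with $\zeta=\delta_p/4$, and draw an arc from each test $e$ to each $\varphi_i(e)$. This digraph $G_p$ has in- and out-degrees $2^{O(\kappa_pq_p)}=2^{O(Q_p)}$. It has an arc from any set of density at least $\delta_p/2$ to any other such set.

Consequently, for any sequence of sets of tests, each of density at least $\delta_p$, some walk in $G_p$ takes one test from each set in order. Indeed, by induction, the possible endpoints in each successive set have density at least $\delta_p/2$.

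*The hypergraph.* The *position* of $(i,u,g,y)\in X_p$ is $2q_pi+y\le9q_p$. The vertices of a test have distinct positions.

The vertex set of $\mathcal H$ is $X=X_1\times\dots\times X_f$. An edge is the set of leaves of an ordered tree of depth $f$, built as follows. The root is the empty tuple. Each node $(x_1,\dots,x_{p-1})$ with $p\le f$ is assigned a test of system $p$. Its children are obtained by appending the vertices of that test, in order of position. For each $p$, the tests assigned at depth $p-1$, read from left to right, must form a walk in $G_p$. Every such tree gives an edge.

*Covers.* If the formula is satisfiable, the product of the sets in Lemma 1(b) is a cover of size $k=|X|/Q_1$.

Otherwise, Lemma 1(c) holds for both types with probability at least $3/5$. Assume it does, and let $C\subseteq X$ have density less than $\varepsilon^f$. Call a tuple of length $p$ *light* if $C$ has density less than $\varepsilon^{f-p}$ among its extensions. The empty tuple is light.

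For a light tuple of length $p-1$, the vertices of $X_p$ that extend it to a non-light tuple have density less than $\varepsilon$. So at least a $\delta_p$ fraction of the tests give it only light children. Using the walk property one depth at a time, we build a tree in which all nodes are light. Its leaves lie outside $C$. Hence $\tau(\mathcal H)\ge\varepsilon^f|X|=\varepsilon^fQ_1k$.

*Heights.* Let $w_f=1$ and $w_p=36q_{p+1}w_{p+1}$, so that $w_p=\Theta(Q_{p+1})$. Define $h(x)=\sum_pw_p\,\mathrm{pos}(x_p)$. The coordinates after $p$ contribute at most $w_p/2$ in total. So heights increase strictly along the leaves of a tree, and linked vertices are consecutive leaves.

Fix $x$. Consider the vertices $y$ linked to $x$ that first differ from it in coordinate $p$, with a difference of $a\ge1$ in position there. We count the choices for $y$.

- If $a<q_p$, then $y_p$ lies in the block of $x_p$, giving at most two choices. Otherwise Lemma 1(a) gives at most $2\cdot2^{\kappa_pq_p}\le2\cdot2^{\kappa_pa}$ choices.
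- For $p'>p$, the ancestors of $x$ and $y$ at depth $p'-1$ are consecutive. So $x_{p'}$ and $y_{p'}$ lie in adjacent tests of $G_{p'}$. This gives $2^{O(Q_{p'})}$ choices for $y_{p'}$.

By (4), there are $2^{O(aw_p)}$ choices in all, while $|h(x)-h(y)|\ge aw_p/2$. Summing over $p$ and $a$, at most $2^{Kz}$ vertices are linked to $x$ at height difference $z$, for some integer constant $K$. Multiplying all heights by $K$ makes $\mathcal H$ graded, of height $H=\Theta(Q_1)$.

*Size.* A tree has $O(Q_1/Q_p)$ nodes at depth $p-1$. The first has at most $|X_p|2^{O(Q_p)}$ possible tests, and each later one has $2^{O(Q_p)}$. So there are at most $|X|2^{O(Q_1)}$ trees.

All systems have $r=O(\log q)$, with an absolute constant. Hence $\log|X_p|=O(\log q\log N+q^{a_0})$ for an absolute positive integer $a_0$. Take $f=a_0+1$, and let $q$ be the least multiple of 4 with $q^{a_0}\ge\log N$. Then $Q_1=\Theta(\log N\log\log N)$ and $|X|=2^{O(Q_1)}$. The construction therefore takes time $2^{O(H)}$.

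For the last assertion, fix a constant $q>C/\varepsilon$, and take as edges the tests of all valid Type II draws. No sampling or product is needed. The minimum density of a cover is at most $1/q$ for a satisfiable formula. Otherwise it is at least $\varepsilon$, by (1) and Claim 3. Since $r$ is constant, every vertex is linked to a bounded number of others. So a large constant multiple of the position is a grading. □

## 4 Nested Chain Cover

Let $\prec_1\,\supseteq\,\prec_2\,\supseteq\dots\supseteq\,\prec_L$ be strict partial orders on a set of *jobs*. A *$j$-chain* is a set of jobs totally ordered by $\prec_j$. One should think of it as a route for a vehicle of level $j$. Vehicles of higher levels are weaker but more numerous.

**Theorem 8** *Let $\mathcal H$ be graded of height $H$, let $\tau=\tau(\mathcal H)$, and let $L=4H$. In time $\mathrm{poly}(|\mathcal H|)\,2^{O(H)}$ one can construct jobs and nested orders $\prec_1,\dots,\prec_L$ such that:*

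*(a) The jobs can be covered using at most $16^j\tau$ $j$-chains for each $j$.*

*(b) If they are covered using $k_j$ $j$-chains for each $j$, then $\sum_jk_j/16^j\ge2^{-15}L\tau$.*

### 4.1 A Layered Digraph

**Lemma 2** *In the time above, one can construct a digraph with layers $L,L-1,\dots,1$, together with a family $\mathcal P$ of paths from layer $L$ to layer 1. Every arc descends one layer, and out-degrees are at most 4. Every node set meeting all paths of $\mathcal P$ has size at least $H\tau$. Some such set has at most $\tau$ nodes in each layer.*

*Proof* Take $H$ disjoint copies of $\mathcal H$, with heights shifted by $0,1,\dots,H-1$. Their union has cover number $H\tau$. Using the same minimum cover in every copy gives at most $\tau$ vertices at each height.

Place each vertex $x$ of the union in layer $2h(x)$. Attach to it a complete binary in-tree reaching up to layer $L$, and a complete binary out-tree reaching down to layer 1. We say that $x$ *owns* itself and the nodes of both trees.

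For each linked pair $x,y$ with $h(x)-h(y)=z>0$, reserve a separate node at depth $z$ in the out-tree of $x$. The grading makes this possible. Add an arc from that node to a node at depth $z-1$ in the in-tree of $y$. This arc descends one layer.

Each edge $e$ of the union now gives a path from layer $L$ to layer 1 that contains $e$ and uses only nodes owned by vertices of $e$. Put one such path in $\mathcal P$ for each $e$. Any cover meets all these paths. Conversely, if a node set meets all of them, then its owners form a cover. □

### 4.2 Lanes and Epochs

*Proof of Theorem 8* A node $x$ in layer $j$ has $16^j$ *lanes of level $j$*. We write them as $(x,w)$ with $w\in[16^j]$, or as $(x,c,w)$ with $c\in[16]$ and $w\in[16^{j-1}]$, under a fixed bijection.

For $j\ge2$, take permutations $\varphi_1,\dots,\varphi_\Delta$ of $[16^{j-1}]$ from Theorem 7, with $\zeta=2^{-8}$. Thus $\Delta$ is a constant. A *move* at level $j$ is an index $i\in[\Delta]$. If the $a$th arc out of $x$ leads to $y$, then under move $i$ the lanes
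$$(x,2a-1,w)\quad\text{and}\quad(x,2a,\varphi_i(w))$$
have *parent* $(y,w)$. We call them its two *children along that arc*. Under a given move, each lane has at most one parent.

A *job* consists of moves $i_L,\dots,i_2$ and lanes $\ell_L,\dots,\ell_1$. We require that $\ell_{j-1}$ be the parent of $\ell_j$ under $i_j$, and that the nodes of these lanes form a path in $\mathcal P$. The moves and $\ell_L$ determine the job, so all jobs can be listed in the stated time.

A *$j$-epoch* is the set of jobs with given moves $i_L,\dots,i_{j+1}$. Sort the jobs lexicographically by their moves, breaking ties arbitrarily. Every epoch is then an interval. Define
$$u\prec_jv\iff u\text{ precedes }v,\text{ and they lie in different }j\text{-epochs or share their lane of level }j.$$

This relation is transitive because epochs are intervals. To check nesting, suppose $u\prec_{j+1}v$ and both lie in one $j$-epoch. Then they share their lane of level $j+1$ and the move $i_{j+1}$. So they share their lane of level $j$, and $u\prec_jv$.

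The jobs using a given lane of level $j$ form a $j$-chain. Taking all lanes of the last node set in Lemma 2 proves (a).

For (b), fix a cover by chains. We choose moves $i_L,\dots,i_2$ one at a time. Once $i_L,\dots,i_{j+1}$ are chosen, they specify a $j$-epoch. Call a lane of level $j$ *occupied* if it belongs to a job in this epoch that lies on a $j$-chain of the cover. Within a $j$-epoch, a $j$-chain uses only one lane of level $j$. So at most $k_j$ such lanes are occupied.

We also mark lanes as *bad* and nodes as *deleted*, from layer $L$ downward.

- A lane of $y$ is bad if it is occupied, or if there is an arc $(x,y)$ with $x$ not deleted along which both its children are bad.
- A node in layer $j$ is deleted if more than $2^{-12}16^j$ of its lanes are bad.

Let $\Phi_j$ be the number of bad lanes of level $j$, divided by $16^j$. Then $\Phi_L\le k_L/16^L$.

Consider an arc $(x,y)$, where $x$ lies in layer $j\ge 2$, is not deleted, and has $b$ bad lanes. By Theorem 7, the average over all moves of the number of lanes with two bad children along this arc is at most
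$$\frac{b^2}{16^{j-1}}+2^{-8}b\le2^{-7}b.$$
Out-degrees are at most 4. So some move makes the total over all such arcs at most $2^{-5}16^j\Phi_j=\frac12\,16^{j-1}\Phi_j$. Choose this move as $i_j$. Then
$$\Phi_{j-1}\le\tfrac12\Phi_j+k_{j-1}/16^{j-1}.$$
It follows that the number of deleted nodes is at most
$$2^{12}\sum_j\Phi_j\le2^{13}\sum_jk_j/16^j.$$

Finally, the deleted nodes meet every path in $\mathcal P$. Suppose some path avoids them. Its last node has a lane that is not bad. This lane has a child along the path that is not bad, and so on up to layer $L$. Together with the chosen moves, these lanes form a job with no occupied lane. That job lies on no chain of the cover, a contradiction.

By Lemma 2, at least $H\tau=L\tau/4$ nodes are deleted. This proves (b). □

## 5 Hardness of Vehicle Routing

We apply Theorem 8 to the output $(\mathcal H,k)$ of Theorem 4. We may assume that $\mathcal H$ has an edge, since otherwise $\tau=0$ is known. The instances below have size $2^{O(H)}=N^{O(\log\log N)}$. When we start instead from the last assertion of Theorem 4, the reductions are deterministic and polynomial.

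### 5.1 Application to Nonuniform Speeds

**Theorem 9** *Assume* (H). *For some constant $c>0$, the nonuniform speed problem with one-way trips has no $(2^n,\,c\log(n+m))$ bi-criteria approximation. Assuming only $\mathrm P\ne\mathrm{NP}$, it has no $(2^n,\beta)$ bi-criteria approximation for any constant $\beta$.*

*Proof* Let $V$ consist of the jobs together with $s$ and $t$. Extend every order by making $s$ least and $t$ greatest. For $u\ne v$, let $j(u,v)$ be the largest $j$ with $u\prec_jv$, or 0 if there is none. With $R=4^n$, put
$$d(u,v)=R^{L-j(u,v)}.$$
The orders are nested and transitive, so $d(u,w)\le\max\{d(u,v),d(v,w)\}$. Thus $d$ is an asymmetric metric. For each $j\in[L]$, provide $16^jk$ vehicles of speed $nR^{L-j}$.

If $\tau\le k$, then Theorem 8(a) gives a solution of makespan at most 1.

Conversely, consider a solution of makespan at most $2^n$ that uses at most $\beta$ copies of each vehicle. A vehicle of level $j$ travels at most $n2^nR^{L-j}<R^{L-j+1}$. So it uses only arcs with $u\prec_jv$, and its jobs form a $j$-chain. Theorem 8(b) gives $\beta kL\ge2^{-15}L\tau$, that is, $\tau\le2^{15}\beta k$.

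A $(2^n,\beta)$ bi-criteria approximation therefore distinguishes $\tau\le k$ from $\tau>2^{15}\beta k$. Both assertions now follow from Theorem 4, using $\log(n+m)=O(H)$ for the first. □

### 5.2 Application to Distance Constrained Routing

In DVRP all vehicles are identical. We make each vehicle pass through the levels $1,2,\dots,L$ as it travels from its farthest point back to the depot.

**Theorem 10** *Assume* (H). *For some constant $c>0$, DVRP on symmetric metrics has no polynomial time $(c\log n)$-approximation. Assuming only $\mathrm P\ne\mathrm{NP}$, it has no constant-factor approximation.*

*Proof* Number the jobs $1,\dots,J$ in their sorted order, and take $T=16^L$ copies of them. Job $u$ in copy $a$ is a vertex $(a,u)$ of *rank* $(a-1)J+u$. The depot $s$ has rank $n=TJ+1$. Put $M=2n$ and $D=2M^n$.

We define an undirected graph and use its shortest path metric. An edge between ranks $i$ and $i'$ has length $|M^i-M^{i'}|$ plus a *toll*. The edges are as follows.

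- The depot is joined to every vertex, with toll 0.
- Any two vertices in different copies are joined, with toll 0.
- If $u\prec_1v$, then $(a,u)$ and $(a,v)$ are joined. Let $j$ be largest with $u\prec_jv$. The toll is $3M^{(a-16^j)J}$ if $a>16^j$, and 0 otherwise.

Consider a path of increasing ranks that starts in copy $a_0$. Its *age* in copy $a\ge a_0$ is $a-a_0+1$. Its *level* there is the least $j\ge1$ such that this age is at most $16^j$. Call the path *legal* if, in every copy, its vertices form a $j$-chain for its level $j$ in that copy.

**Claim 4** *Every legal path lies on a tour of length at most $D$. The non-depot vertices of any tour of length at most $D$ can be covered by two legal paths.*

*Proof* Let $v_0$ have rank $i_0$ and lie in copy $a_0$. Consider an edge inside copy $a\ge a_0$, with $j$ as in the definition of its toll.

- If $a-a_0+1\le16^j$, then $i_0>(a-16^j)J$, so the toll is at most $3M^{i_0-1}$.
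- Otherwise $i_0\le(a-16^j)J$, so the toll is at least $3M^{i_0}$.

A legal path starting at $v_0$ uses, within copies, only edges of the first kind. Joining both its ends to $s$ gives a tour of length at most
$$2(M^n-M^{i_0})+3nM^{i_0-1}\le D.$$

Conversely, expand a nontrivial tour of length at most $D$ into a closed walk in the graph. Let $v_0$ be its vertex of least rank. Split it into two walks from $v_0$ to $s$. Each has length $M^n-M^{i_0}$, plus its tolls, plus $2(M^i-M^{i'})$ for every step from a rank $i$ down to a rank $i'$. The extra terms total at most $2M^{i_0}$.

A downward step would contribute at least $2(M-1)M^{i_0}$, so there is none. An edge of the second kind is also too expensive. Hence both walks, with $s$ removed, are legal paths. □

Every single vertex is a legal path, so the instance is feasible. We show that
$$2^{-16}\,T\tau\le OPT\le4T\tau.\tag{5}$$

For the upper bound, create $2\tau$ paths for each integer $b$ with $2-T\le b\le T$. Give them the nominal age $a-b+1$ in copy $a$. For each $a$ and $j$, at least $16^j\tau$ paths have nominal age in $(16^{j-1},16^j]$. Assign the $j$-chains of Theorem 8(a) in copy $a$ to these paths, one chain per path.

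A path receives nothing before copy $b$, so its true age never exceeds its nominal age. By nesting, all nonempty paths are legal. There are at most $4T\tau$ of them.

For the lower bound, Claim 4 covers all copies with at most $2\,OPT$ legal paths. Let $k_j(a)$ be the number of these paths that have level $j$ in copy $a$. A path has level $j$ in at most $16^j$ copies. Applying Theorem 8(b) to every copy gives
$$T\cdot2^{-15}L\tau\ \le\ \sum_j\sum_a\frac{k_j(a)}{16^j}\ \le\ 2L\cdot OPT.$$
This proves (5).

Thus a $\beta$-approximation for DVRP estimates $\tau$ within a factor $2^{18}\beta$. All lengths have $O(n\log n)$ bits. Both assertions follow from Theorem 4, using $\log n=O(H)$ for the first. □

Greedy set cover with constant-factor directed orienteering [27] gives an $O(\log n)$-approximation for DVRP in asymmetric metrics. We obtain the following.

**Corollary 1** *Under* (H), *the best polynomial time approximation ratio for DVRP with binary-encoded distances is $\Theta(\log n)$, in both symmetric and asymmetric metrics.*

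### 5.3 Some Extensions

**Optimal Makespan** Orienteering also gives a $(1,O(\log n))$ bi-criteria approximation for the nonuniform speed problem. Fix $T\ge OPT$. In one round, run a $\rho'$-approximation for directed orienteering for each vehicle $i$ in turn, with budget $\lambda_iT$, on the vertices still uncovered.

Suppose the round reduces the uncovered set from $X$ to $X'$. Each vehicle gains at least $1/\rho'$ times the number of vertices of $X'$ on its optimal walk. Hence $|X|-|X'|\ge|X'|/\rho'$. With $\rho'=O(1)$ from [27], $O(\log n)$ rounds suffice. Since $\lambda_i\cdot OPT$ is an integer for some $i$, a binary search for each $i$ finds a successful value $T\le OPT$.

Under (H), the threshold is therefore abrupt. A large multiple of $\log n$ copies achieves the optimal makespan, while a small multiple cannot guarantee a factor $2^n$.

**Scheduling with Setups** The instances of Theorem 9 can be read as scheduling on uniformly related machines with sequence-dependent setups. The setups satisfy the triangle inequality and are performed at the speed of the machine. The initial state is $s$, and the final arc to $t$ plays no role in the proof. So the same lower bound holds for minimizing makespan with machine augmentation in that model.
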